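# Sharp thresholds in the node to color ratio for the All Colors Shortest Path problem on randomly colored trees

Claude

*Autonomous unpublished manuscript*

**Abstract** The All Colors Shortest Path problem on trees (*ACSP-t*) asks for a shortest walk from the root of an edge weighted tree that meets all $k$ colors on its $n$ nodes. Experiments suggest that it gets easier as $n/k$ decreases. We determine the critical ratio when the colors are placed at random with balanced frequencies and the weights are arbitrary, possibly depending on the colors. For a fixed ratio below $\rho^*=1.4299\ldots$, every tree, with high probability, can be solved for all weights in $O(n)$ arithmetic operations and has an exact linear programming formulation of size $O(n^2)$. For every fixed ratio above $\rho^*$, there are trees on which the problem is NP-hard under randomized reductions and, with high probability, every such formulation has size $2^{\Omega(n/\log^4 n)}$. For ratios below 2, an explicit branching number of the tree decides between these outcomes whenever it is bounded away from 1. We also find the critical ratio of complete $d$-ary trees. The same lower bound on formulation size follows for the stable set polytope of $G(n,\lambda/n)$, for every constant $\lambda>1$.

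**Keywords** Phase transition · Random coloring · NP-hardness · Extension complexity · Induced subdivision

## 1 Introduction

This paper examines how the complexity of *ACSP-t* depends on the number of nodes per color. The problem was introduced by Akçay, Akcan and Evrendilek (2018), who proved it NP-hard and formulated it as an integer linear program (*ILP*). In their experiments, the *ILP* was solved quickly at $n/k=2$ and often could not be finished at $n/k=10$. Is there a critical ratio at which the problem changes from easy to hard, and if so, where is it?

For worst case colorings there is none. Attaching leaves with private colors to the root brings the ratio as close to 1 as desired and preserves NP-hardness. However, the item collection scenario of Akçay et al. scatters the copies of each item at random over a known tree. We therefore let an adversary choose the tree, place the colors at random with balanced frequencies, and ask for a method that works for all edge weights. This is also the natural setting for the convex hull of the *ILP* solutions, which does not depend on the weights.

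Our contributions in this model are the following. Ratios are fixed as $n\to\infty$, and the statements hold with high probability.

1. For ratios below 2, we define a branching number of the tree. If it is at most $1-\varepsilon$, then $O(n)$ arithmetic operations and $O(n^2)$ linear inequalities suffice.
2. If it is at least $1+\varepsilon$, then suitable weights encode any given Vertex Cover instance of maximum degree three on $\Theta(n/\log^3 n)$ vertices, and $2^{\Omega(n/\log^4 n)}$ inequalities are necessary. The latter bound is unconditional and is optimal up to the logarithmic factors in the exponent.
3. All trees are easy below the algebraic number $\rho^*=1.4299\ldots$. Spiders with legs of five nodes are hard at every larger ratio.
4. Complete $d$-ary trees have a single critical ratio $\rho_d<2$. For binary trees, $\rho_2\approx1.495$.
5. The embedding behind the second item also shows that the stable set polytope of $G(n,\lambda/n)$ has extension complexity $2^{\Omega(n/\log^4 n)}$ for every constant $\lambda>1$.

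Section 2 reviews earlier work, and Sect. 3 defines the model and the branching number. The easy and hard sides are treated in Sects. 4 and 5. The critical ratios are computed in Sect. 6, and Sect. 7 concludes.

## 2 Related work

The problem on general graphs is due to Bilge et al. (2015). Its optimum is within a factor of two of the Group Steiner Tree optimum, for which Garg et al. (2000) give a polylogarithmic approximation and Halperin and Krauthgamer (2003) prove polylogarithmic hardness. Those results concern worst case colors. We know of no earlier threshold theorem for exact solution under random colors.

The closest work is that of Braun et al. (2016), who study linear programs for a random graph with arbitrary vertex weights. They prove superpolynomial lower bounds for the stable set problem at edge probabilities from $\Omega(\log^{6+\varepsilon}n/n)$ to $o(1/\log n)$. At the sparse end their bound is $n^{\Omega(\log^{\varepsilon/5}n)}$. We adopt their strategy of finding an induced subdivision of a hard graph. Our embedding gives a nearly exponential bound at every constant average degree above 1.

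As hard graphs we use those of Göös et al. (2018). A recent preprint (arXiv:2612.35578) treats the Sparse Graph Conjecture of Braun et al., which concerns exponential bounds for subdivided sparse graphs. We do not use it, but any stronger worst case bound for bounded degree graphs passes through our reduction. The use of odd subdivisions goes back to Poljak (1974). For polyhedral reductions of this kind, see Avis and Tiwary (2015).

Chuzhoy and Nimavat (2019), and independently Krivelevich and Nenadov as reported there, find all graphs of size $O(n/\log n)$ as minors of expanders. Draganić et al. (2022) and Austrin and Risse (2022) control path parities in subdivisions that need not be induced. Korhonen and Lokshtanov (2024) find large induced minors without controlling parities. We need inducedness and parity together, in a barely supercritical random hypergraph.

Our branching number is an instance of the criterion of Molloy and Reed (1995). Growing trees and then joining them with unexposed randomness is a classical method, in the spirit of Ajtai et al. (1979).

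## 3 Definition of the model and the branching number

Let $T$ have root $r$ and $n$ other nodes. The root has a color of its own. We write $T_v$ for the subtree consisting of $v$ and all its descendants, and $s(v)$ for its number of nodes.

**Definition 1** Fix $\rho>1$ and let $k=\lfloor n/\rho\rfloor$. The *random balanced coloring* $\chi$ is uniform among the colorings of the non-root nodes in which each of $k$ colors occurs $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ times.

We write *whp* for "with probability $1-o(1)$, uniformly over the trees considered".

A *feasible pair* $(S,t)$ consists of a subtree $S$ containing $r$ and all colors, and a node $t\in S$. The shortest walk from $r$ to $t$ that visits exactly $S$ has length $2w(S)-\operatorname{dist}(r,t)$, as in Proposition 1 of Akçay et al. (2018). The optimum $OPT$ is the minimum of this expression over feasible pairs.

Let $Q(T,\chi)$ be the convex hull of the vectors $(y,z)$, where $y$ indicates the nodes of $S$ and $z$ indicates $t$. This polytope is affinely isomorphic to the convex hull of the solutions of their *ILP*. Indeed, the arc from the parent of $v$ to $v$ carries $y_v$, the arc from $v$ to the sink carries $z_v$, and flow conservation puts $y_v-\sum_{u\in T_v}z_u$ on the arc from $v$ to its parent.

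The *extension complexity* $\operatorname{xc}$ of a polytope is the least number of inequalities in a linear system that projects onto it. It does not increase under taking faces or projections, and it is subadditive over products. By Balas (1998),

$$\operatorname{xc}\Big(\operatorname{conv}\bigcup_i P_i\Big)\le\sum_i(\operatorname{xc}(P_i)+1).\tag{3.1}$$

We call a graph *subcubic* if its maximum degree is at most three, and write $\tau(H)$ for the minimum size of a vertex cover of $H$.

**Definition 2** A family of trees is *easy at $\rho$* if, whp, $\operatorname{xc}(Q(T,\chi))=O(n^2)$ and a fixed algorithm solves *ACSP-t* on $(T,\chi)$ for all positive weights in $O(n)$ arithmetic operations. It is *hard at $\rho$* if the following hold for some $c>0$.

- **(H1)** Whp, $\operatorname{xc}(Q(T,\chi))\ge 2^{cn/\log^4n}$.
- **(H2)** A randomized polynomial time algorithm takes $T$, $\chi$ and a subcubic graph $H$ with at least one edge and at most $cn/\log^3n$ vertices. It either reports failure or outputs integer weights in $[1,6n^2]$ and an integer $j$ such that $\tau(H)=\lceil OPT/(4n)\rceil-j$. For every $H$, it fails with probability $o(1)$ over $\chi$ and its own coins.

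**Observation 1** *Suppose that a family is hard at $\rho$, and that a member of size $\Theta(n)$ can be constructed in time polynomial in $n$. Unless $NP=RP$, no polynomial time algorithm is optimal for all weights on a fixed positive fraction of the colorings of each member. The randomized Exponential Time Hypothesis also excludes time $2^{o(n/\log^3n)}$ for the weights in (H2).*

*Proof* Given $H$ on $h$ vertices, take $n=\Theta(h\log^3h)$, sample $\chi$, and apply (H2). Any feasible walk certifies an upper bound on $\tau(H)$, and the supposed algorithm makes this bound tight with constant probability. Subcubic Vertex Cover is NP-hard (Garey et al. 1976). Under the hypothesis it has no $2^{o(h)}$ time algorithm (Johnson and Szegedy 1999; Impagliazzo et al. 2001). □

For the rest of this section let $1<\rho<2$. Every color then occurs once or twice. Call a node *paired* if its color occurs twice. There are $N=2(n-k)=pn+O(1)$ paired nodes, where

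$$p=2-2/\rho .$$

They form a uniformly random set, and given this set the pairing is uniform.

**Definition 3** Let $q(v)=s(v)^2-1-\sum_{u\text{ child of }v}s(u)^2$. This is the number of ordered pairs of distinct nodes with lowest common ancestor $v$. The *branching number* of $T$ is

$$R_T(p)=\frac1n\sum_{v\ne r}q(v)\,p^{\,s(v)-1}.$$

Since $q$ vanishes at leaves, $R_T(p)/p$ is nondecreasing in $p$.

Call $v\neq r$ *optional* if every node of $T_v$ is paired. All other nodes belong to every feasible subtree. Let $P$ be the sum of $q(v)$ over optional nodes, and let $P_M$ be the same sum restricted to $s(v)\le M$.

**Lemma 1** *For every $\delta>0$ there is a constant $M$ such that, whp, both $P/N$ and $P_M/N$ are within $\delta$ of $R_T(p)$. Moreover, whp every optional node has $s(v)=O(\log n)$.*

*Proof* A node with $s(v)=s$ is optional with probability at most $(N/n)^s$. A union bound gives the last claim.

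Nodes with the same value of $s$ have disjoint subtrees, so there are at most $n/s$ of them, and each has $q(v)\le s^2$. Fix $\bar p\in(p,1)$. For large $n$, the nodes with $s>M$ contribute at most $\sum_{s>M}s\bar p^{\,s-1}$ to each of $R_T(p)$ and $\mathbb E P/N$. This tends to zero as $M\to\infty$.

For fixed $M$ and $s\le M$, the probability of being optional is $p^s+O(1/n)$. The indicators for disjoint subtrees have covariance $O(1/n)$, and each subtree of size at most $M$ meets at most $2M$ others. Thus $\operatorname{Var}P_M=O(n)$. Apply Chebyshev's inequality to $P_M$ and Markov's inequality to $P-P_M$. For the claim about $P$, let $M\to\infty$ after $n$. □

## 4 Exact solution below the threshold

In this section, the *blocks* are the maximal subtrees $T_v$ with $v$ optional. Then $P=\sum_B|B|(|B|-1)$. Form a multigraph on the blocks with one edge for each color whose two nodes are both optional. Loops and pairs of parallel edges count as cycles.

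**Lemma 2** *If $1<\rho<2$ and $R_T(p)\le1-\varepsilon$, then whp every component of this multigraph has at most one cycle.*

*Proof* By Lemma 1, we may condition on a set of paired nodes for which $P\le(1-\varepsilon/2)N$ and all blocks have size at most $D=O(\log n)$. Any $j$ specified disjoint pairs all occur with probability at most $(N-2j)^{-j}$.

A path on $\ell$ blocks uses one node in each end block and an ordered pair in each inner block. For $\ell=\lceil\log^2n\rceil$, the expected number of such paths is at most

$$N^2P^{\ell-2}(N-2\ell)^{-(\ell-1)}=o(1).$$

A component with two cycles contains a path and two further edges, one from each end of the path to a vertex of the path. The expected number of these configurations with a shorter path is at most

$$\sum_{\ell\le\lceil\log^2n\rceil}P^\ell(\ell D)^2(N-2\ell-2)^{-\ell-1}=O(D^2/N)=o(1).\qquad\square$$

**Theorem 1** *Fix $1<\rho<2$ and $\varepsilon>0$. The trees with $R_T(2-2/\rho)\le1-\varepsilon$ are easy at $\rho$.*

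*Proof* Fix $y_v=1$ for all nodes that are not optional. The remaining constraints on $S$ are $y_v\le y_{parent(v)}$ within blocks, and $y_u+y_v\ge1$ for optional nodes $u,v$ of the same color. Blocks are trees, so by Lemma 2 each component of the graph of these constraints whp has at most one cycle. Fixing one variable on the cycle to 0 or 1 leaves a system on a forest.

Two passes of dynamic programming on each forest compute its minimum weight and, for every node $t$, its minimum weight subject to $y_t=1$. This takes $O(n)$ operations in total. It gives the lightest feasible subtree containing $t$ for every $t$, and hence an optimal pair.

On a forest, we can complement variables so that every two-variable constraint has the form $y_u\le y_v$. Such a system, with bounds in $\{0,1\}$, is totally unimodular. Applying (3.1) within each component and taking the product describes the convex hull of the feasible $y$ with $O(n)$ inequalities. For each $t$, take the face $y_t=1$ and let $z$ be the indicator of $t$. Applying (3.1) to these $n+1$ polytopes gives $Q(T,\chi)$. □

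## 5 Hardness above the threshold

We first find a subdivided random cubic graph in the coloring. Inside it we find a subdivision of a prescribed graph with all paths odd, which we then isolate by the choice of weights.

### 5.1 Block systems

**Definition 4** Fix integers $M,f$ and $0<\varepsilon\le1$. A *block system* has $N$ positions and two partitions of them. The first is a fixed partition into *blocks* of size at most $M$, with

$$\sum_B|B|(|B|-1)\ge(1+\varepsilon)N.\tag{5.1}$$

The second is a uniformly random partition into *classes* of prescribed sizes between 2 and $f$.

A labeling of the blocks as *active*, *banned* or *free* *realizes* a graph $F$ if the active blocks are the vertices of $F$, every class meeting no free block meets exactly two active blocks, and the pairs so obtained are exactly the edges of $F$.

A realization of $F$ gives one of any induced subgraph, by making the deleted vertices free.

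Our algorithm inspects the classes gradually. A position is *hidden* until its class is inspected. To *reveal* a hidden position $x$, we list the other members of its class in random order. These are the *draws*, and the first is the *mate* of $x$. Given the past, each draw is uniform among the positions still hidden.

A block becomes *touched* when it receives a draw or is chosen as a center below. A draw into an already touched block is a *collision*. We use three operations.

- To *follow* $x$, reveal it. The blocks of the draws other than the mate are its *side blocks*. Reveal all their remaining positions.
- To *open* a block, follow all its hidden positions.
- To *seal* a block, follow all its hidden positions but one. The remaining position is its *port*.

An operation stops after the first class containing a collision, and it is *clean* if there is no collision. After a clean opening, the blocks of the mates of the followed positions are the *children* of the opened block. Only ports of clean sealings are used. An operation exposes at most $\Delta=M^2f^2$ positions.

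We choose a small constant $\eta>0$ depending on $M,f,\varepsilon$, and afterwards a smaller constant $\gamma>0$. Put

$$K=\lceil160\Delta\gamma^{-1}\ln N\rceil,$$

and let $m$ be the largest even integer at most $\gamma N/K$. The choice of $\gamma$ will ensure that touched blocks never hold more than $\eta N$ positions. Given any past, we then have two estimates.

- **(a)** A draw collides with probability at most $2\eta$. Hence an operation is clean with probability at least $1-2\eta\Delta$.
- **(b)** Give a mate the value $|B|-1$ if it falls in an untouched block $B$, and zero otherwise. By (5.1), its expected value is at least $1+\varepsilon-M\eta$. In particular, it falls in an untouched block of size at least two with probability at least $1/M$.

### 5.2 Construction of a random cubic graph

An *attempt* chooses an untouched block of size at least three as its *center* and opens it. Such a block exists for small $\eta$, since (5.1) gives at least $\varepsilon N/M^2$ blocks of size at least three. The attempt continues if the opening is clean and the first three children have size at least two.

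From each of these three children, in turn, we grow an *arm*. Start with a queue containing that child. For $CK$ steps, where $C$ is a large integer constant, remove a block from the queue and open it. If the opening is clean, insert its children of size at least two. The attempt fails if the queue empties. Depths in the arm are measured from the center.

Next give half of the blocks in the queue the target parity even, and the others odd. If the depth of a block has its target parity, seal it. Otherwise open it, and seal its first child if the opening is clean and that child has size at least two. The parity of a port is the parity of the depth of its block.

The attempt *succeeds* if each arm obtains at least $2K$ ports of each parity. It is *abandoned* if a draw ever falls in a block touched earlier in the same attempt. Thus, while it runs, every block waiting to be processed has exactly one exposed position.

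**Lemma 3** *There are constants $c_1,C_1>0$, independent of $\gamma$, such that an attempt touches blocks holding at most $C_1K$ positions and, for large $N$, succeeds with probability at least $c_1$ given any past.*

*Proof* An attempt has $O(K)$ operations, which gives $C_1$. It is abandoned with probability $O(K^2/N)=o(1)$. It therefore suffices to bound the probability of success or abandonment, and after an abandonment we may count every step as favorable.

By (a) and (b), the opening of the center has the required outcome with probability at least $M^{-3}-2\eta\Delta>0$.

In an arm, let $\Phi$ be the sum of $|B|-1$ over the queue. Opening a block with $j\ge1$ hidden positions changes $\Phi$ by at most $M^2$ in absolute value. By (a) and (b), the expected change is at least

$$j(1+\varepsilon)-j-O(\eta)\ge\varepsilon/2.$$

Thus $e^{-\theta\Phi}$ is a supermartingale for $\theta=\varepsilon/(2M^4)$. Since initially $\Phi\ge1$, the queue empties with probability at most $e^{-\theta}$. By Azuma's inequality, the probability that it survives and ends with $\Phi<\varepsilon CK/4$ is $o(1)$. So, with probability bounded away from zero, the final queue has at least $\varepsilon CK/(4M)$ blocks.

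Each of them yields a port of its target parity with conditional probability at least $1/M-O(\eta)\ge1/(2M)$. For large $C$, Chernoff's bound gives $2K$ ports of each parity with probability $1-o(1)$. These estimates hold given any past, so they multiply over the three arms. □

We make attempts until $m$ have succeeded, allowing at most $2m/c_1$ attempts. For each of the $3m$ arms we toss a fair coin to choose a parity, and *select* $K$ of its ports of that parity that are still hidden. We split the arms uniformly at random into $a=3m/2$ left arms and $a$ right arms.

We then make $\lfloor aK/(4\Delta)\rfloor$ trials. Each trial follows a uniformly chosen selected left port that is still hidden. If its mate is a selected right port, that draw is not counted as a collision. If in addition no other draw collides, the class of the port is a *link* between the two arms. Finally, we relabel the arms on each side at random and compute a perfect matching of the arms by links. The algorithm reports failure if any of these steps is impossible.

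The touched blocks hold at most $(2C_1/c_1+M)mK$ positions in total. We choose $\gamma$ so that this is at most $\eta N$.

Contracting each center with its three arms turns the matching into a cubic multigraph $G$ on $m=\Theta(N/\log N)$ vertices. Each matched link, together with the paths from its two ports to their centers, is a path of blocks of length at least three. These paths form a subdivision $F$ of $G$.

**Lemma 4** *Whp the construction succeeds and realizes $F$. All active blocks have size at least two, and no block is banned if $f=2$. Up to total variation distance $o(1)$, $G$ is given by a uniform pairing of the arms, and the parities of the paths replacing its edges are independent fair bits, independent of $G$.*

*Proof* By Lemma 3, whp there are $m$ successful attempts. There are at most $\eta N$ draws in total, and each hits a given set of $2K$ ports with probability at most $4K/N$. The probability that $K$ of these ports are hit is at most $(4e\eta)^K\le e^{-K}$. By a union bound, whp all selections are possible.

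*The matching exists.* The trials expose at most $aK/4$ positions, and $aK\ge\gamma N$ for large $N$. Each trial therefore gives a link with conditional probability at least $\frac34\gamma(1-2\eta\Delta)\ge\gamma/2$. Whp the number $\Lambda$ of links satisfies

$$16a\ln N\le\frac{\gamma aK}{10\Delta}\le\Lambda\le\frac{aK}4 .$$

Both the law of the hidden classes and the rule for the trials are invariant under permutations of the selected ports on either side. Hence, given $\Lambda$, the links form a uniform matching of that size between the selected left and right ports.

If the arms have no perfect matching, Hall's theorem gives nonempty sets $X,Y$ of arms on opposite sides, with $|X|+|Y|=a+1$ and no link between them. Say $x=|X|\le|Y|$. Expose which ports on the side of $X$ are linked, and let $Z$ of them belong to $X$. Expose the partners of these $Z$ ports in turn. Each lies in $Y$ with probability at least $(aK/2-\Lambda)/(aK)\ge1/4$. So there is no link between $X$ and $Y$ with probability at most

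$$\mathbb E(3/4)^Z\le\Big(1-\frac{x}{4a}\Big)^{\Lambda}\le N^{-4x}.$$

The first inequality compares sampling without and with replacement (Hoeffding 1963). There are at most $2a^{2x}$ choices of $X,Y$, so the total failure probability is $o(1)$.

*The distribution.* By the same symmetry, the computed matching is a uniform bijection between left and right arms, whatever the coins and the split. For the analysis, substitute a uniform bijection on failure. The split is uniform, so the pairing of arms is uniform and independent of the coins. The length of a path is one plus the depths of its two ports. Different paths use disjoint pairs of coins, which gives the claim about parities.

*The realization.* Call the classes that form the edges of $F$ *edge classes*. Make the vertices of $F$ active, the side blocks of edge classes banned, and all other blocks free. Every active block other than a center was first touched by an edge class, through its mate. Every banned block was first touched by an edge class, through another draw. The labels are thus consistent, and each edge class meets exactly two active blocks and otherwise only banned ones.

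Now let a class that is not an edge class contain a position $x$ of an active or banned block $B$. Then $x$ is not the draw that first touched $B$. Nor is it a port, since a sealed block is active only when its port lies in a matched link. Hence $x$ was revealed during a clean operation. The block of its mate was first touched by this class, and is therefore free. □

### 5.3 Control of the parities

A graph is an *$\alpha$-expander* if every set $X$ of at most half its vertices has at least $\alpha|X|$ outgoing edges. We use two known results.

- For some absolute $\alpha>0$, the cubic multigraph given by a uniform pairing is whp an $\alpha$-expander (Bollobás 1988; for multigraphs, Benjamini et al. 2014).
- For fixed $\alpha$ there is $c'>0$ such that every subcubic $\alpha$-expander on $m$ vertices contains, as a minor, every graph with at most $c'm/\log m$ vertices and edges in total. A randomized polynomial time algorithm finds the minor whp (Chuzhoy and Nimavat 2019, Theorem 1.1).

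An *odd subdivision* of $H$ replaces every edge by a path of odd length.

**Lemma 5** *There is $c=c(M,f,\varepsilon)>0$ such that, for every subcubic $H$ on at most $cN/\log^3N$ vertices, a randomized polynomial time algorithm whp realizes an odd subdivision of $H$. All active blocks have size at least two, and no block is banned if $f=2$.*

*Proof* Put $L=\lceil2\log_2N\rceil$. Replace each edge $uv$ of $H$ by $L$ disjoint triangles $a_ib_ic_i$ and the edges $ua_1,b_1a_2,\ldots,b_{L-1}a_L,b_Lv$. The resulting graph $H'$ is subcubic, and its size is at most $c'm/\log m$ if $c$ is small.

Take $G$ and $F$ from Lemma 4. Removing loops and repeated edges from $G$ loses at most a factor of three in expansion. So whp we find $H'$ as a minor of $G$, without looking at the parities. As $H'$ is subcubic, pruning its branch sets gives a subdivision of $H'$ in $G$.

The triangles become edge-disjoint cycles. Their lengths in $F$ are therefore odd independently, each with probability $1/2$. Except with probability at most $|E(H)|2^{-L}=o(1)$, every chain has an odd cycle. The two routes around an odd cycle have different parities, so we can choose an odd route through every chain.

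The chosen routes form an odd subdivision of $H$. They consist of whole subdivided edges of $G$, and every subdivided edge has an inner vertex. Hence this subgraph is induced in $F$, and it is realized. □

### 5.4 Reduction from Vertex Cover

Let $F$ now be an odd subdivision of a graph $H$ with at least one edge. Suppose that some disjoint subtrees $T_v$, $v\ne r$, are labeled active or banned, and that the active ones are the vertices of $F$. Suppose also that every color confined to the labeled subtrees meets exactly two active ones, and that these pairs are exactly the edges of $F$.

Give the edge above each active subtree weight $2n$, the edge above each banned subtree weight $6n^2$, and every other edge weight 1. Write $VC(H)$ for the vertex cover polytope of $H$.

**Lemma 6** *With $j=(|V(F)|-|V(H)|)/2$, we have $\tau(H)=\lceil OPT/(4n)\rceil-j$. Moreover, $\operatorname{xc}(Q(T,\chi))\ge\operatorname{xc}(VC(H))$.*

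*Proof* If a feasible subtree avoids the banned subtrees, then the active subtrees it enters form a vertex cover of $F$. Conversely, the subtrees of any vertex cover, together with all unlabeled nodes, form a feasible subtree. Hence the face of $Q(T,\chi)$ on which the banned subtrees are avoided projects onto $VC(F)$.

Using a minimum cover and ending in one of its subtrees costs at most $2n(2\tau(F)-1)+2n=4n\tau(F)$. This is less than $6n^2$, so an optimal walk avoids the banned subtrees. It crosses the edge above every active subtree it enters at least twice, with at most one exception. Thus $OPT\ge4n\tau(F)-2n$, and $\tau(F)=\lceil OPT/(4n)\rceil$.

Consider a path $u,a_1,\ldots,a_{2i},v$ replacing an edge of $H$. Covering it takes $i$ inner vertices if $u$ or $v$ is in the cover, and $i+1$ otherwise. In the latter case one inner vertex can be traded for $u$. This gives $\tau(F)=\tau(H)+j$. For the same reason, the face of $VC(F)$ on which exactly one vertex of every pair $a_{2l-1},a_{2l}$ is chosen projects onto $VC(H)$. □

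**Theorem 2** *The following families are hard at the fixed ratio $\rho$.*

1. *For $1<\rho<2$ and fixed $\varepsilon>0$, the trees with $R_T(2-2/\rho)\ge1+\varepsilon$.*
2. *For $\rho\ge2$, $f=\lfloor\rho\rfloor+1$ and fixed $M\ge5$, the trees in which the subtrees $T_v$ with $v\neq r$ and $s(v)=M$ contain all but at most $n/(2f)$ of the non-root nodes.*

*Proof* In the first case, assume $\varepsilon\le1$ and condition on the set of paired nodes. These nodes are the positions, and their colors are the classes. As blocks, take the maximal subtrees $T_v$ among those with $v$ optional and $s(v)\le M$. Make every remaining paired node a block by itself. The left side of (5.1) is $P_M$. By Lemma 1, for a suitable $M$ it is whp at least $(1+\varepsilon/2)N$. Apply Lemma 5 with $f=2$. No block is banned, and the active blocks have size at least two, so they are subtrees of the form $T_v$. Thus Lemma 6 applies.

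In the second case, call a color *live* if all its nodes lie in the given subtrees. Condition on the set of live colors and on the placement of all other colors. The nodes with live colors are the positions, and their partition into colors is uniform with prescribed sizes in $[2,f]$. The blocks are the nonempty sets of positions in the given subtrees.

At most $f\cdot n/(2f)$ non-root nodes are not positions, so $N\ge n/2$. There are at most $n/M$ blocks. Hence $\sum_B|B|^2\ge N^2M/n\ge5N/2$, and (5.1) holds with $\varepsilon=1/2$. Apply Lemma 5, and give each active or banned label to the subtree containing that block. Again Lemma 6 applies.

In both cases $N=\Theta(n)$, which proves (H2). For (H1), Göös et al. (2018, Theorem 1 and the remark after it) give bounded degree graphs on $h$ vertices whose stable set polytopes have extension complexity $2^{\Omega(h/\log h)}$. Complementing coordinates gives the same bound for $VC$.

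To make these graphs subcubic, replace a vertex of degree $D\geq 1$ by a path $v_1u_1v_2\cdots u_{D-1}v_D$, and attach its $i$th edge to $v_i$. On the face where every edge of these paths has exactly one chosen end, all copies $v_i$ agree. This face projects onto the original polytope. Taking $h=\Theta(n/\log^3n)$ in Lemma 6 proves (H1). □

**Corollary 1** *For every constant $\lambda>1$, whp the stable set polytope of $G(n,\lambda/n)$ has extension complexity $2^{\Omega(n/\log^4n)}$.*

*Proof* The degrees $d_v$ are asymptotically Poisson, with mean $\lambda$ and second factorial moment $\lambda^2$. For suitable constants $M,\varepsilon$, whp $N=\sum d_v=\Theta(n)$, $\sum d_v^2=O(n)$ and $\sum_{d_v\le M}d_v(d_v-1)\ge(1+\varepsilon)N$. Given such degrees, the graph is a uniform pairing of half-edges conditioned on being simple. That event has probability bounded away from zero (Janson 2009).

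Let the half-edges at each vertex of degree at most $M$ form a block, and let every other half-edge be a block by itself. A realization from Lemma 5 is then an induced subgraph. Conclude as in the proof of (H1). □

For constant $\lambda<1$, whp every component has at most one cycle, and the argument of Theorem 1 gives extension complexity $O(n)$. So the constant 1 cannot be lowered.

## 6 Critical node to color ratios

### 6.1 Arbitrary trees

Let $p^*$ be the positive root of

$$2p+4p^2+6p^3+8p^4=5,$$

and put $\rho^*=2/(2-p^*)$. Then $0.6013<p^*<0.6014$ and $\rho^*=1.4299\ldots$.

A *5-spider* consists of a root with paths of five nodes attached. Along a path $q(v)=2(s(v)-1)$, so its branching number is $(2p+4p^2+6p^3+8p^4)/5$. This equals 1 at $p^*$. We show that no tree becomes critical earlier.

**Lemma 7** *Every tree satisfies $R_T(p^*)\le1$.*

*Proof* Write $p=p^*$ and $g(v)=\sum_{u\in T_v}(q(u)p^{s(u)-1}-1)$. It suffices to show that $g(v)\le0$ for all $v\neq r$. Define

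$$g_1=-1,\quad g_2=2p-2,\quad g_3=g_2+4p^2-1,\quad g_4=g_3+6p^3-1,$$

and $g_s=0$ for $s\ge5$. Then $g_2<-0.79$, $-0.36<g_3<-0.35$ and $-0.05<g_4<0$. Also $g_4+8p^4-1=0$.

We prove $g(v)\le g_s$ by induction on $s=s(v)$, using

$$g(v)=A-1-D,\qquad A=q(v)p^{s-1},\qquad D=-\sum_{u\text{ child of }v}g(u)\ge0 .$$

Leaves give equality. If $v$ has one child, then $A=2(s-1)p^{s-1}$. The claim follows from the definitions for $s\le5$, and from $A\le10p^5<1$ for $s\ge6$. For any number of children and $s\ge10$, we have $A\le s(s-1)p^{s-1}\le90p^9<1$.

Table 1 covers the remaining cases. For two children with subtree sizes $a+b=s-1$, it uses $q(v)=2(ab+a+b)$ and $D\ge-g_a-g_b$. For more children, it uses $q(v)\le s(s-1)$ and the bounds for the two smallest child subtrees.

**Table 1** Bounds for nodes with at least two children

| $s$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
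| Two children: $A\le$ | 2.18 | 2.18 | 2.10 | 1.74 | 1.42 | 1.09 | 0.83 |
| Two children: $D\ge$ | 2 | 1.79 | 1.35 | 1 | 0.70 | 0.35 | 0 |
| More children: $A\le$ | – | 2.62 | 2.62 | 2.37 | 1.99 | 1.60 | 1.24 |
| More children: $D\ge$ | – | 1.79 | 1.79 | 1.79 | 1.58 | 0.79 | 0.79 |

The table gives $g(v)\le-0.82<g_3$ for $s=3$, and $g(v)\le-0.17<g_s$ for $4\le s\le9$. □

**Theorem 3** *The family of all trees is easy at every fixed $\rho\in(1,\rho^*)$. The family of 5-spiders is hard at every fixed $\rho>\rho^*$.*

*Proof* Recall that $R_T(p)/p$ is nondecreasing. For $p<p^*$, Lemma 7 gives $R_T(p)\le p/p^*<1$, and Theorem 1 applies. For $p^*<p<1$, a 5-spider has $R_T(p)\ge p/p^*>1$, and the first part of Theorem 2 applies. For $\rho\ge2$, use its second part with $M=5$. □

### 6.2 Complete trees

Fix $d\ge2$. In a complete $d$-ary tree, a node of height $j$ has a subtree of size $s_j=(d^{j+1}-1)/(d-1)$. As the height of the tree grows, the fraction of such nodes tends to $(d-1)/d^{j+1}$. By the tail bound in the proof of Lemma 1, the branching number converges, for each $p<1$, to

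$$R_d(p)=\sum_{j\ge1}\frac{d-1}{d^{j+1}}\big(s_j^2-ds_{j-1}^2-1\big)p^{s_j-1}.$$

This function is continuous and strictly increasing on $[0,1)$, and it vanishes at zero. Its first term is $(d-1/d)p^d$, which exceeds 1 near $p=1$. So $R_d(p_d)=1$ for a unique $p_d\in(0,1)$. Put $\rho_d=2/(2-p_d)$.

**Theorem 4** *For fixed $d\ge2$, complete $d$-ary trees are easy at every fixed $\rho\in(1,\rho_d)$ and hard at every fixed $\rho>\rho_d$.*

*Proof* For $\rho<2$, apply Theorem 1 or the first part of Theorem 2. For $\rho\ge2$, choose $j$ with $M=s_j\ge\max(5,2f)$. There are fewer nodes above height $j$ than at height $j$, hence at most $n/M\le n/(2f)$. The second part of Theorem 2 applies. □

Table 2 lists rounded values for the branching factors of the deep and shallow trees of Akçay et al. (2018).

**Table 2** Critical ratios of complete $d$-ary trees as the height tends to infinity

| $d$ | 2 | 9 | 10 | 20 |
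|---|---|---|---|---|
| $p_d$ | 0.6625 | 0.7845 | 0.7951 | 0.8610 |
| $\rho_d$ | 1.495 | 1.645 | 1.660 | 1.756 |

Every $\rho_d$ is below 2, the smallest ratio in those experiments. Thus, under random balanced colors, the fast solution times seen at ratio 2 cannot extend to all weights on large complete trees unless $NP=RP$. This does not conflict with the experiments, which use weights between 1 and 10.

## 7 Conclusion

Under random balanced colors and arbitrary weights, the influence of the node to color ratio on *ACSP-t* takes the form of a sharp transition. Below it, the problem has a linear time algorithm and a quadratic size formulation. Above it, the problem encodes Vertex Cover and requires formulations of nearly exponential size. The earliest transition over all trees is at $\rho^*=1.4299\ldots$, and complete $d$-ary trees have theirs at $\rho_d$.

We have not treated the critical window, or classified all trees at ratios of 2 and above. Our NP-hardness reduction also chooses the weights after seeing the colors. The running time threshold for weights chosen independently of the colors remains open.

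## References

Ajtai, M., Komlós, J., Szemerédi, E.: Topological complete subgraphs in random graphs. Studia Sci. Math. Hungar. **14** (1979)

Akçay, M.B., Akcan, H., Evrendilek, C.: All Colors Shortest Path problem on trees. J. Heuristics **24**, 617–644 (2018)

Austrin, P., Risse, K.: Perfect matching in random graphs is as hard as Tseitin. TheoretiCS (2022). arXiv:2201.10835

Avis, D., Tiwary, H.R.: On the extension complexity of combinatorial polytopes. Math. Program. **153** (2015)

Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89** (1998)

Benjamini, I., Kozma, G., Wormald, N.: The mixing time of the giant component of a random graph. Random Struct. Algorithms **45** (2014)

Bilge, Y.C., Çağatay, D., Genç, B., Sarı, M., Akcan, H., Evrendilek, C.: All colors shortest path problem (2015). arXiv:1507.06865

Bollobás, B.: The isoperimetric number of random regular graphs. Eur. J. Comb. **9** (1988)

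Braun, G., Fiorini, S., Pokutta, S.: Average case polyhedral complexity of the maximum stable set problem. Math. Program. **160** (2016). arXiv:1311.4001

Chuzhoy, J., Nimavat, R.: Large minors in expanders (2019). arXiv:1901.09349

Draganić, N., Krivelevich, M., Nenadov, R.: Rolling backwards can move you forward: on embedding problems in sparse expanders. Trans. Am. Math. Soc. **375** (2022)

Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint (2026). arXiv:2612.35578

Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theor. Comput. Sci. **1** (1976)

Garg, N., Konjevod, G., Ravi, R.: A polylogarithmic approximation algorithm for the group Steiner tree problem. J. Algorithms **37** (2000)

Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. SIAM J. Comput. **47** (2018). arXiv:1604.07062

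Halperin, E., Krauthgamer, R.: Polylogarithmic inapproximability. In: Proceedings of STOC (2003)

Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58** (1963)

Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63** (2001)

Janson, S.: The probability that a random multigraph is simple. Comb. Probab. Comput. **18** (2009)

Johnson, D.S., Szegedy, M.: What are the least tractable instances of max independent set? In: Proceedings of SODA (1999)

Korhonen, T., Lokshtanov, D.: Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results. In: Proceedings of SODA (2024)

Molloy, M., Reed, B.: A critical point for random graphs with a given degree sequence. Random Struct. Algorithms **6** (1995)

Poljak, S.: A note on stable sets and colorings of graphs. Comment. Math. Univ. Carolin. **15** (1974)
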